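# Kolmogorov Widths and Sharp Exponents for Learning Random Modes from One-Shot Private Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated latent diffusion asks each client to encode, clip and perturb every record once. We study which property of the data determines how many such releases are needed, over all encoders and all non-interactive mechanisms with order-two Rényi local privacy. The data are an equal mixture of $K$ modes drawn independently from a known prior. The governing quantity is $\lambda_K$, the squared $K$-th Kolmogorov width of the channel from modes to records.

For every finite model, about $K^2/\lambda_K$ releases are necessary and sufficient to reveal one nat per mode in every large group of modes. Here the width is that of the least favorable group. The bounds match up to a constant in the group mass and up to factors, in both the sample size and the width index, that are polynomial in logarithms and the inverse group mass. A contrastive log-determinant encoder with Gaussian noise attains the upper bound.

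In two models, with $K$ below channel capacity, we prove an all-or-nothing threshold for learning the whole distribution. For identity-covariance Gaussians with means uniform on a sphere of radius $B=O(\sqrt d)$ and $\log K\ll d\le K^{o(1)}$, it is
$$K^{\,2+\log(d/B^2)/\log(d/\log K)+o(1)}.$$
For random token strings of fixed composition, observed through a positive full-rank memoryless channel, we give a single-letter formula for the exponent.

## 1 Introduction

Institutions that cannot pool sensitive images can still train a generative model together by sharing one noisy version of each record (Patel et al., 2026). The privacy cost is then independent of the server's later computation. PF-LDM (Anonymous, 2027) applies this idea to the output of a public autoencoder. Its experiments suggest that two properties of a representation matter in addition to dimension: the number of modes and how discriminative the features are.

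Existing theory does not quantify the second property. The PF-LDM analysis gives an upper bound for one mechanism, assuming separated components and a warm start. Sharp results are available when a record identifies its mode (Acharya et al., 2021) or is one-dimensional (Afzali et al., 2026). In both cases the cost is about $K^2$ records. In high dimension, however, variation within a mode can consume almost all of the clipped norm. An encoder must suppress this variation before anyone knows which modes are present.

This leads to our question: *what is the right measure of discriminability for a one-shot private release, and which encoder makes the best use of it?*

**Our contributions.** We answer it for equally weighted modes drawn from a known prior.

- **A Width Law.** We bound the information in every one-shot private protocol by a Kolmogorov width (Theorem 4.1). The bound also holds for a client with labeled clean data. For every finite model, one contrastive encoder nearly attains the resulting threshold on all large groups simultaneously (Theorem 4.2).
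- **The Threshold for Gaussian Latents.** For means uniform on a sphere, with bounded signal-to-noise ratio and $K$ below capacity, we locate the transition from total variation error near one to error near zero, within a factor $d^{O(1)}K^{o(1)}$ (Theorem 4.3). For $\log K\ll d\le K^{o(1)}$, discriminability alone moves the cost between $K^2$ and $K^3$.
- **An Exact Exponent for Token Latents.** For constant-composition modes and positive full-rank memoryless noise, we determine the exponent at every positive rate below capacity (Theorem 4.4). It is attained by a tensor product of unit token embeddings.

## 2 Preliminaries

Logarithms are natural, $\mathrm{Ent}$ denotes Shannon entropy, and $I$ denotes mutual information. All spaces are standard Borel.

**Problem Setup.** A public model consists of a prior $\pi$ on modes $\theta\in\Theta$ and a distribution $P_\theta$ on records $x\in\mathcal X$ for each mode. The private population is
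$$p=\frac1K\sum_{j=1}^K P_{\theta_j},\qquad \theta_1,\dots,\theta_K\overset{\text{iid}}{\sim}\pi,\qquad K\ge2 .$$
The clients hold $N$ independent records from $p$ in total. These records carry no mode labels. A *group* is a set $S\subseteq\Theta$ of positive mass, and $\pi_S$ is the prior conditioned on $S$.

**Definition 2.1 (One-shot protocol).** Record $x_i$ is released as $Y_i\sim Q_i(\cdot\mid x_i)$, independently across records. The channels are fixed in advance, possibly using public randomness. The protocol is *$\chi$-private* if $\chi^2(Q_i(\cdot\mid x)\,\|\,Q_i(\cdot\mid x'))\le\chi$ for all $i,x,x'$.

This is order-two Rényi local privacy (Mironov, 2017). Pure $\epsilon$-local privacy implies it with $\chi=(e^\epsilon-1)^2$. An *encoder* is a vector-valued map with $\|\Phi(x)\|\le1$. Its *Gaussian release* is $\Phi(x)+\mathcal N(0,\sigma^2I)$, which has $\chi=e^{4/\sigma^2}-1$. After rescaling, this includes PF-LDM with any autoencoder.

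**Value of a Release.** Write $Y$ for all releases and public randomness. Let $D=(D_1,\dots,D_K)$ be side information such that the pairs $(\theta_j,D_j)$ are i.i.d. and $D$ is independent of $Y$ given the modes. For example, $D_j$ may be a client's separate clean records from mode $j$. Define
$$\mathrm{gain}_D(S)=I(\theta_1;Y\mid D,\ \theta_1\in S),$$
omitting $D$ when it is empty.

For a fresh record $x\sim p$, observing $Y$ lowers the Bayes risk $\mathbb E\,\mathrm{KL}(p\|\hat p)$ by exactly $I(x;Y\mid D)$. By data processing and symmetry, this is at most $\mathrm{gain}_D(\Theta)$. If the $P_\theta$ have disjoint supports, $\mathrm{gain}(S)$ equals the improvement in log-loss over the public model on records from $S$.

**Discriminability.** For a function $f$ on records, let $Pf$ be the function $\theta\mapsto\mathbb E_{x\sim P_\theta}f(x)$.

**Definition 2.2 (Width).** For a group $S$ and an integer $m\ge0$, set
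$$\lambda_m(S)=\inf_{\substack{V\subseteq L^2(\pi_S)\\ \dim V\le m}}\ \sup_{|f|\le1}\ \mathrm{dist}^2_{L^2(\pi_S)}(Pf,V),\qquad \Lambda_m(\alpha)=\inf_{\pi(S)\ge\alpha}\lambda_m(S).$$

Thus $\lambda_m(S)\le1$ is the largest between-mode signal that a bounded feature retains after the best $m$ directions have been removed.

Appendix A discusses earlier work and the origins of our techniques.

## 3 Methodology

Our upper bounds retain the release rule of PF-LDM and change the encoder. Write $v_\theta=\mathbb E_{x\sim P_\theta}\Phi(x)$ for the mean embedding of a mode.

**Algorithm 1** One-shot release and mode recovery

> **input** Public model $(\pi,P)$, number of modes $K$, noise level $\sigma$
>
> 1. From the public model, construct an encoder $\Phi$ and *filters* $u_\theta$ with $\langle u_\theta,v_\theta\rangle=1$ and small correlation with other modes.
> 2. **Each client** sends $Y_i=\Phi(x_i)+\mathcal N(0,\sigma^2I)$ once per record.
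> 3. **The server** forms the average $\bar Y$ and centers the scores $K\langle u_\theta,\bar Y\rangle$ as in Lemma D.1.
>
> **output** The mixture of the modes with large scores

**Contrastive Encoder Training.** For a finite model and a set of modes $A$, we solve
$$\max_\Phi\ \min_{t\in[0,\log s]^A}\ \log\det\!\Big(I+s\,\mathbb E\big[e^{-t_\theta}\Phi(x)\Phi(x')^\top\big]\Big)+m\,\mathbb E\,t_\theta . \tag{1}$$
Here $\theta\sim\pi_A$, and $x,x'$ are independent records from $P_\theta$. The determinant rewards many directions in which two records of one mode agree. The weights prevent a few easily visible modes from dominating. Theorem 4.2 concatenates several solutions of (1). Theorems 4.3 and 4.4 use explicit encoders and the full recovery step.

## 4 Main Results

### 4.1 The Width Law

**Theorem 4.1 (Limit of one-shot collaboration).** *For every public model, $\chi$-private one-shot protocol, side information $D$, group $S$ and integer $m\ge0$,*
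$$\mathrm{gain}_D(S)\le \frac{8m\log(1+N\chi)}{K\pi(S)}+\frac{5N\chi\,\lambda_m(S)}{K^2}.$$

The $m$ strongest directions carry only $O(m\log(1+N\chi))$ nats, which all modes must share. When $m$ is somewhat smaller than $K$, any substantial gain has to come from the remaining, weaker directions.

**Theorem 4.2 (A matching encoder).** *There is a universal constant $C$ with the following property. Let $\Theta$ and $\mathcal X$ be finite, with $|\Theta|\le e^H$ and $H\ge1$. Let $0<\alpha\le1/4$ and $b\ge1$. Suppose $\Lambda_m(\alpha)\ge\lambda>0$, and put $L=\log(41m/\lambda)$. If*
$$m\ge Ce^{4b}\,\frac{KHL^3}{\alpha^2},\qquad N\ge Ce^{4b}\,\frac{(\sigma^2+H^2)L^3}{\alpha}\cdot\frac{K^2}{\lambda},$$
*then the Gaussian release of a single encoder satisfies $\mathrm{gain}(S)\ge b$ for every $S$ with $\pi(S)\ge4\alpha$.*

For example, fix the privacy level and let $H$ and $1/\alpha$ be $K^{o(1)}$. Suppose $\Lambda_m(\alpha)$ and $\Lambda_m(4\alpha)$ are $K^{-w+o(1)}$ whenever $m=K^{1+o(1)}$. Then $K^{2+w+o(1)}$ releases are necessary and sufficient to gain one nat on every group of mass at least $4\alpha$. In particular, highly visible groups cannot hide a less visible one.

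### 4.2 Learning the Whole Distribution

In the next two models, full recovery begins at the same exponent as the first nat. Call a sequence of protocols *uninformative* if $\mathrm{gain}_D(\Theta)\to0$ for all side information and $\mathbb E\,\mathrm{TV}(p,\hat p)\to1$ for every estimator $\hat p$ computed from $Y$.

**Gaussian Latents.** Let $\pi$ be uniform on the unit sphere of $\mathbb R^d$, and let $P_\theta=\mathcal N(B\theta,I_d)$. Let $n_k$ be the dimension of the space of spherical harmonics of degree $k$. Define
$$t=\min\{k:n_k\ge K\},\qquad c_t=\mathbb E\big(1-X_t/B^2\big)_+^{(d+t)/2-1},\qquad N^*=K^2/c_t^2, \tag{2}$$
where $X_t$ is chi-squared with $t$ degrees of freedom.

**Theorem 4.3 (Gaussian threshold).** *Fix $\gamma_0>0$ and $\eta\in(0,1)$. Let $K\to\infty$ with*
$$B^2\le\gamma_0d,\qquad \log K\le(1-\eta)\tfrac d2\log(1+B^2/d).$$
*There is a factor $\Delta=d^{O(1)}K^{o(1)}$ such that:*

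1. *If $N\chi\le N^*/\Delta$, every $\chi$-private one-shot protocol is uninformative.*
2. *If $N\ge(1+\sigma^2)\Delta N^*$, a Gaussian release recovers all means within distance $1/d$ with probability tending to one. On this event, $\mathrm{KL}(p\|\hat p)\le1/(2d^2)$.*

The condition on $K$ is the capacity condition under which a clean record typically identifies its component. No initialization is required.

**Token Latents.** Fix a positive rational probability vector $\pi_0$ on $q$ tokens. Fix a channel $W(x\mid b)$ with finite output alphabet, positive entries and linearly independent rows. Let $\pi$ be uniform on the length-$d$ strings with empirical distribution $\pi_0$, and let $P_\theta=\bigotimes_iW(\cdot\mid\theta_i)$. Define
$$T_{a,\nu}(b,x)=\sqrt{\frac{\pi_0(b)e^{a(b)}}{\nu(x)}}\,W(x\mid b),\qquad E(R)=\sup_{w>0,\,a,\,\nu}\ w\Big[R-\log\mathrm{tr}\big((T_{a,\nu}T_{a,\nu}^\top)^{1/w}\big)\Big]. \tag{3}$$
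Here $\sum_b\pi_0(b)a(b)=0$, and $\nu$ ranges over positive probability vectors. Write $I(\pi_0,W)$ for the mutual information of one channel use.

**Theorem 4.4 (Token threshold).** *Fix $0<R<I(\pi_0,W)$ and $\delta>0$. Let $K=\lceil e^{Rd}\rceil$, with $d\to\infty$ through lengths for which $d\pi_0$ is integral.*

1. *If $N\chi\le e^{d(2R+E(R)-\delta)}$, every $\chi$-private one-shot protocol is uninformative.*
2. *If $N\ge(1+\sigma^2)e^{d(2R+E(R)+\delta)}$, the Gaussian release of a product encoder $\bigotimes_i\phi(x_i)$ recovers $p$ exactly with probability tending to one.*

## 5 Explicit Exponents

**Corollary 5.1.** *Assume the conditions of Theorem 4.3.*

*(a) If $d/\log K\to\infty$ and $d=K^{o(1)}$, then*
$$N^*=K^{\,2+\log(d/B^2)/\log(d/\log K)+o(1)}.$$

*(b) Suppose $(\log K)/d\to R>0$ and $B^2/d\to\gamma$. Let $\tau$ solve $(1+\tau)\log(1+\tau)-\tau\log\tau=R$. Then*
$$\frac{\log N^*}{d}\to2R+\min_{0<u<1}\Big\{\gamma u-\tau+\tau\log\frac{\tau}{\gamma u}-(1+\tau)\log(1-u)\Big\}.$$

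**What Does Discriminability Buy?** The ratio $B^2/d$ compares between-mode and within-mode variance. In regime (a), a constant ratio gives $K^{2+o(1)}$, the cost of noiseless modes. At $B^2=C\log K$ with fixed $C>2$, the means still have separation of order $\sqrt{\log K}$. Nevertheless, every mechanism at a fixed privacy level needs $K^{3-o(1)}$ records. Below that size, the pool improves a client's Bayes KL risk by $o(1)$.

**Symmetric Token Noise.** Suppose $\pi_0$ is uniform, and each token is kept with probability $\rho\in(0,1)$ and otherwise resampled uniformly. For $0<R<I(\pi_0,W)$ we have $E(R)=2\tau\log(1/\rho)$, where $\tau\in(0,1-1/q)$ solves $\mathrm{Ent}(\tau,1-\tau)+\tau\log(q-1)=R$ (Appendix F).

## 6 Discussion

The number of modes and their discriminability enter the cost together: $K$ determines which width matters. An encoder for a one-shot release should therefore keep about $K$ directions that are stable within a mode. Our encoders accordingly have dimension at least of order $K$.

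The results assume equal weights and a known prior, and they do not address interactive protocols. Theorem 4.2 guarantees information rather than full recovery, which we prove only for the Gaussian and token models. The lower bounds do not cover arbitrary $(\epsilon,\delta)$-private mechanisms with constant $\delta$, since these may publish a $\delta$ fraction of records unchanged. Learning the encoder from finitely many public examples remains open.

## A Related Works

**Locally Private Mixture Learning.** Acharya et al. (2021) obtain the quadratic dependence on sparsity for discrete distributions. Afzali et al. (2026) match it for univariate Gaussian mixtures, with a lower bound by reduction to the discrete case. Their guarantees are worst-case. Ours concern random modes, and identify the additional polynomial factor caused by high-dimensional variation. Chang et al. (2021) approximate the $k$-means cost in one round, which is a different objective from recovering the distribution.

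**Non-Interactive Protocols.** Dagan and Feldman (2020) prove exponential lower bounds for learning large-margin halfspaces. Edmonds et al. (2020) characterize linear queries and agnostic learning by factorization norms, up to the logarithm of the class size. For a class of $K$-component mixtures this logarithm is itself of order $K$ or more, so such a characterization would leave the exponent undetermined. Our lower bound combines chi-square contraction (Duchi et al., 2018; Acharya et al., 2020) with an auxiliary observation that accounts for saturated directions.

**Representations.** Learning from mean embeddings underlies compressive mixture modeling (Gribonval et al., 2020) and DP-MERF (Harder et al., 2021). The spectrum of the positive-pair operator is central to HaoChen et al. (2021), and log-determinant objectives appear in Yu et al. (2020).

**Borrowed Techniques.** The reweighting in (1) follows the idea of Forster (2002). The last step of Appendix C adapts the entropy argument for sums of Kaimanovich and Vershik (1983). Formula (3) is modeled on Gallager's (1965) exponents. Its proof uses typical subspaces (Schumacher, 1995) and the Chebyshev approximation of AND (Nisan and Szegedy, 1994).

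## B Proof of Theorem 4.1

We first record a form of the little Grothendieck inequality.

**Lemma B.1.** *If $\Phi$ takes values in the unit ball of a separable Hilbert space, the eigenvalues of $\mathrm{Cov}_{\pi_S}(v_\theta)$ after the first $m$ sum to at most $2\lambda_m(S)$.*

*Proof.* Fix $V$ of dimension at most $m$, and let $\mathcal Rf$ be the component of $Pf$ orthogonal to $V$. Projecting each coordinate of $\theta\mapsto v_\theta$ onto $V$ gives a map whose values span at most $m$ dimensions. The eigenvalue sum is therefore at most $\sum_k\|\mathcal R\Phi_k\|^2$.

By monotone convergence, it suffices to bound this for finitely many coordinates. For a standard Gaussian vector $g$, put $f_g(x)=\|\Phi(x)\|\,\mathrm{sign}\langle g,\Phi(x)\rangle$. Then $|f_g|\le1$ and $\mathbb E[g_kf_g]=\mathbb E|g_1|\cdot\Phi_k$. Since $(\mathbb E|g_1|)^2\ge1/2$, Bessel's inequality gives
$$\sum_k\|\mathcal R\Phi_k\|^2\le2\,\mathbb E\|\mathcal Rf_g\|^2\le2\sup_{|f|\le1}\|\mathcal Rf\|^2 .$$
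Take the infimum over $V$. □

*Proof of Theorem 4.1.* Condition on the public randomness and on $\theta_1\in S$.

**Step 1: Reveal some modes.** Let $K'=\lfloor K/2\rfloor$, let $J=\{j\le K':\theta_j\in S\}$, and let $G=(J,\theta_{J^c})$. Given $D$, the mode $\theta_1$ is independent of $G$. Hence $\mathrm{gain}_D(S)\le I(\theta_1;Y\mid D,G)$.

Fix a value of $G$. The pairs $(\theta_j,D_j)_{j\in J}$ are i.i.d. and enter $Y$ symmetrically, so
$$|J|\,I(\theta_1;Y\mid D)\le I(\theta_J;Y\mid D)\le I(\theta_J;Y). \tag{4}$$
The second inequality uses that $D$ and $Y$ are independent given the modes.

**Step 2: Turn the protocol into an encoder.** Let $p_0$ be the average of the last $K-K'$ components. It is determined by $G$, and $p\ge p_0/2$. Define
$$\Psi_i(x)=\frac{dQ_i(\cdot\mid x)}{d(Q_ip_0)}-1\in L^2(Q_ip_0),\qquad \Psi=\bigoplus_{i\le N}\Psi_i.$$
Convexity of chi-square divergence gives $\|\Psi(x)\|^2\le N\chi$. The random vector $\mu=\mathbb E_{x\sim p}\Psi(x)$ has covariance
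$$\Sigma=|J|K^{-2}\,\mathrm{Cov}_{\pi_S}\big(\mathbb E_{P_\theta}\Psi\big).$$

**Step 3: An auxiliary observation.** Let $e_k$ be the eigenvalues of $\Sigma$. Let $Z$ record each coordinate of $\mu$ in an eigenbasis, plus independent $\mathcal N(0,1)$ noise. The Gaussian capacity bound and linear estimation give
$$I(\theta_J;Z)\le\tfrac12\sum_k\log(1+e_k),\qquad \mathbb E\|\mu-\mathbb E[\mu\mid Z]\|^2\le\sum_k\frac{e_k}{1+e_k}\le\sum_k\log(1+e_k).$$
Put $p^Z=\mathbb E[p\mid Z]$, so that $p^Z\ge p_0/2$. Using $\bigotimes_iQ_ip^Z$ as a reference law for $Y$,
$$I(\theta_J;Y\mid Z)\le\sum_i\mathbb E\,\chi^2(Q_ip\,\|\,Q_ip^Z)\le2\,\mathbb E\|\mu-\mathbb E[\mu\mid Z]\|^2 .$$
Adding the two information bounds yields $I(\theta_J;Y)\le\frac52\sum_k\log(1+e_k)$.

**Step 4: Apply the width.** Every $e_k$ is at most $N\chi$. By Lemma B.1,
$$\sum_k\log(1+e_k)\le m\log(1+N\chi)+2|J|N\chi\lambda_m(S)/K^2 .$$
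Finally, $|J|$ has law $1+\mathrm{Bin}(K'-1,\pi(S))$, so $\mathbb E|J|^{-1}\le1/(K'\pi(S))\le3/(K\pi(S))$. Substitute into (4) and average over $G$. □

## C Proof of Theorem 4.2

Discard modes of zero mass. Put $s=41m/\lambda$, so that $L=\log s>2$. We may assume $m\ge2$.

**Lemma C.1.** *If $\pi(A)\ge2\alpha$, there are an encoder, a set $A'\subseteq A$ with $\pi(A')\ge\alpha/(6L^2)$, and vectors $u_\theta$ for $\theta\in A'$ such that*
$$\langle u_\theta,v_\theta\rangle=1,\qquad \|u_\theta\|^2\le\frac{246L}{\lambda},\qquad \sum_{\theta'\in A'}\pi(\theta')\langle u_\theta,v_{\theta'}\rangle^2\le\frac{17L}{m}.$$

*Proof.* Expectations are under $\pi_A$. Write $C_t=\mathbb E[e^{-t_\theta}v_\theta v_\theta^\top]$. The objective in (1) is $\mathcal F=\log\det(I+sC_t)+m\mathbb Et_\theta$.

*The value is at least $m$.* The objective depends on $\Phi$ only through the Gram matrix $\Gamma$ of the $v_\theta$. These matrices form a compact convex set, being a linear image of the positive semidefinite kernels on $\mathcal X$ with diagonal at most one. The objective is concave in $\Gamma$. It is convex in $t$, because
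$$\det(I+sC_t)=\sum_{U\subseteq A}\det\Gamma_{U,U}\prod_{\theta\in U}s\pi_A(\theta)e^{-t_\theta}$$
has nonnegative coefficients. By the minimax theorem, it suffices to find an encoder with $\mathcal F\ge m$ for each fixed $t$.

This is immediate if $\mathbb Et_\theta\ge1$. Otherwise $S=\{t_\theta\le2\}$ has $\pi_A(S)\ge1/2$, so $\lambda_m(S)\ge\lambda$. Greedily choose $f_1,\dots,f_m$, bounded by one, such that each $Pf_k$ has squared $L^2(\pi_S)$-distance at least $\lambda$ from the span of its predecessors. For $\Phi=(f_1,\dots,f_m)/\sqrt m$, we get $\det\mathbb E_{\pi_S}v_\theta v_\theta^\top\ge(\lambda/m)^m$. Therefore
$$\mathcal F\ge m\log\frac{s\lambda}{2e^2m}\ge m.$$

*Many modes have large leverage.* Fix a maximizer $\Phi$ of (1) and a minimizing $t$ for it. Define
$$\ell_\theta=se^{-t_\theta}v_\theta^\top(I+sC_t)^{-1}v_\theta .$$
Then $\partial\mathcal F/\partial t_\theta=\pi_A(\theta)(m-\ell_\theta)$. At $t_\theta=L$ this derivative is positive, because $\ell_\theta\le1$, so the upper constraint is inactive. It follows that $\ell_\theta\le m$, with equality when $t_\theta>0$. In particular, $m\mathbb Et_\theta\le L\,\mathbb E\ell_\theta$.

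The eigenvalues $y$ of $sC_t$ lie in $[0,s]$ and satisfy $\log(1+y)\le(L+2)y/(1+y)$. The numbers $y/(1+y)$ sum to $\mathbb E\ell_\theta$. Thus $m\le\mathcal F\le3L\,\mathbb E\ell_\theta$.

Since $\ell_\theta\le m$, the set $\{\ell_\theta\ge m/(6L)\}$ has $\pi_A$-mass at least $1/(6L)$. It contains a subset $A'$ of $\pi_A$-mass at least $1/(12L^2)$ on which $\lfloor t_\theta\rfloor$ is constant.

*The filters.* For $\theta\in A'$, set $u_\theta=se^{-t_\theta}(I+sC_t)^{-1}v_\theta/\ell_\theta$. Then $\langle u_\theta,v_\theta\rangle=1$, and
$$\|u_\theta\|^2+s\,\mathbb E_{\theta'}\big[e^{-t_{\theta'}}\langle u_\theta,v_{\theta'}\rangle^2\big]=\frac{se^{-t_\theta}}{\ell_\theta}\le\frac{6Lse^{-t_\theta}}m .$$
Both bounds follow, since $t_{\theta'}\le t_\theta+1$ and $\pi\le\pi_A$ on $A'$. □

*Proof of Theorem 4.2.*

**Step 1: One encoder for all groups.** Apply Lemma C.1 repeatedly to the uncovered modes until their mass is below $2\alpha$. This produces disjoint sets $A_1,\dots,A_M$ with $M\le6L^2/\alpha$. Concatenate their encoders and divide by $\sqrt M$. Rescale the filters accordingly, so that $\|u_\theta\|^2\le246LM/\lambda$.

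Let $\pi(S)\ge4\alpha$. The sets $S'=S\cap A_k$ of mass at least $\alpha/M$ together have mass at least $\pi(S)-3\alpha\ge\pi(S)/4$. By the chain rule, $\mathrm{gain}(S)\ge\sum_{S'}\pi_S(S')\,\mathrm{gain}(S')$. It suffices to show $\mathrm{gain}(S')\ge4b$ for each such set. Fix one. For $\theta\in S'$,
$$\mathbb E_{\theta'\sim\pi_{S'}}\langle u_\theta,v_{\theta'}\rangle^2\le\beta:=17LM/(\alpha m).$$

**Step 2: Remove the sampling error.** Given the modes, $K\bar Y$ equals $\sum_jv_{\theta_j}$ plus Gaussian noise and an independent sampling error of mean squared norm at most $K^2/N$. Add further Gaussian noise to obtain a vector $Z$ whose Gaussian part has variance $\omega^2=K^2(\sigma^2+H^2)/N$. Compare it with
$$Z'=v_{\theta_1}+U+\omega g,\qquad U=\sum_{j\ge2}v_{\theta_j},\qquad g\sim\mathcal N(0,I).$$
By convexity, the KL divergence between their laws given the modes is at most $1/(2H^2)$. By Pinsker's inequality, they can be coupled to agree outside an event of probability at most $1/(2H)$. Conditioning on the indicator of that event gives
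$$\mathrm{Ent}(\theta_1\mid Z)\le\log2+\tfrac12+\mathrm{Ent}(\theta_1\mid Z').$$
Hence $\mathrm{gain}(S')\ge I(\theta_1;Z')-2$, where $\theta_1\sim\pi_{S'}$.

**Step 3: Detect a mode among its own group.** Let $T=\lceil KH\rceil$. Draw $\vartheta_1,\dots,\vartheta_T$ independently from $\pi_{S'}$, and put $W=\sum_iv_{\vartheta_i}+\omega g$. For $C$ large enough,
$$\varepsilon:=T\beta+246\,\omega^2LM/\lambda\le e^{-4b-6}.$$
Consider the statistic $\langle u_\vartheta,W-\mathbb EW\rangle$. If $\vartheta=\vartheta_1$, its mean squared distance from one is at most $\varepsilon$. If $\vartheta\sim\pi_{S'}$ is independent of $W$, its second moment is at most $\varepsilon$. Thresholding at $1/2$ therefore distinguishes the joint law from the product law with both errors at most $4\varepsilon$. By data processing,
$$I(\vartheta_1;W)\ge(1-4\varepsilon)\log\frac1{4\varepsilon}-\log2\ge4b+3 .$$

**Step 4: Restore the other modes.** Take $U$ independent of the variables in Step 3. Its entropy is at most $KH$, however strongly it correlates with the filters. Independence of the $\vartheta_i$ and the chain rule give
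$$T\,I(\theta_1;Z')=\sum_iI(\vartheta_i;W+U\mid\vartheta_{-i})\ge I(\vartheta_{1:T};W+U),$$
and
$$I(\vartheta_{1:T};W+U)\ge I(\vartheta_{1:T};W)-\mathrm{Ent}(U)\ge T\,I(\vartheta_1;W)-KH .$$
Thus $I(\theta_1;Z')\ge4b+2$. Step 2 completes the proof. □

## D From Information to Distribution Learning

**Lemma D.1 (Scores).** *Let $F(\theta')=\langle u,v_{\theta'}\rangle$, and let $U\subseteq\Theta$. Suppose*
$$|F|\le\zeta\ \text{ outside }U,\qquad \mathbb E_\pi F^2\le\zeta/K,\qquad N\ge(1+\sigma^2)K^2\|u\|^2/\zeta .$$
*For the Gaussian release, define the score $Z=K\langle u,\bar Y\rangle-K\,\mathbb E_\pi[F1_{U^c}]$. Then, for $0<\xi\le1$,*
$$\Pr\Big(\Big|Z-\sum_{j:\theta_j\in U}F(\theta_j)\Big|>\xi\Big)\le4e^{-\xi^2/(12\zeta)}.$$

*Proof.* Given the modes, $K\langle u,\bar Y\rangle-\sum_jF(\theta_j)$ is centered and sub-Gaussian with variance proxy at most $\zeta$. The centered sum of the $(F1_{U^c})(\theta_j)$ has variance at most $\zeta$ and summands bounded by $2\zeta$. Apply the sub-Gaussian tail bound to the first quantity and Bernstein's inequality to the second, each at level $\xi/2$. □

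**Lemma D.2 (Failure of estimation).** *Suppose sets $A_\theta\subseteq\mathcal X$ satisfy $\mathbb E_\pi P_\theta(A_\theta^c)\to0$ and $K\sup_x\pi\{\theta:x\in A_\theta\}\to0$. If $\mathrm{gain}(\Theta)\to0$, then $\mathbb E\,\mathrm{TV}(p,\hat p)\to1$ for every estimator based on $Y$.*

*Proof.* Put $O(\theta,\hat p)=\min\{1,P_\theta(A_\theta^c)+K\hat p(A_\theta)\}$. Then
$$1-\mathrm{TV}(p,\hat p)=\int\min(dp,d\hat p)\le\frac1K\sum_j\int\min(dP_{\theta_j},K\,d\hat p)\le\frac1K\sum_jO(\theta_j,\hat p).$$
If $\theta$ is independent of $\hat p$, the assumptions give $\mathbb EO\to0$. By Pinsker's inequality, dependence adds at most $\sqrt{\mathrm{gain}(\Theta)/2}$. □

## E Proofs of Theorem 4.3 and Corollary 5.1

Constants may depend on $\gamma_0$ and $\eta$, and $K$ is large. The assumptions imply $2\log K\le B^2\le\gamma_0d$. For independent uniform unit vectors we use the cap bound
$$\Pr(|\langle\theta,\theta'\rangle|\ge z)\le(1-z^2)^{(d-1)/2}. \tag{5}$$

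We recall standard facts about spherical harmonics (Atkinson and Han, 2012). Their dimensions are $n_k=\frac{2k+d-2}{d-2}\binom{k+d-3}{k}$, so
$$1+\frac{d-3}{k+1}\le\frac{n_{k+1}}{n_k}\le d. \tag{6}$$
An orthonormal basis of degree-$k$ harmonics, divided by $\sqrt{n_k}$, defines a map $\mathbf y_k$ from the sphere to unit vectors. The Gegenbauer polynomial $G_k$, normalized by $G_k(1)=1$, has the parity of $k$. It satisfies $|G_k|\le1$ on $[-1,1]$ and $\mathbb E\,G_k(\langle\theta,\theta'\rangle)^2=1/n_k$.

*Proof of Theorem 4.3.*

**Step 1: The spectrum.** The law of $\|x\|$ does not depend on $\theta$. Given $\|x\|=\rho$, the direction of $x$ has density proportional to $e^{B\rho\langle\theta,\cdot\rangle}$. By the Funk–Hecke formula, conditional expectation acts on degree-$k$ harmonics by the Bessel ratio
$$c_k(\rho)=I_{d/2-1+k}(B\rho)/I_{d/2-1}(B\rho).$$
Define $c_k=\mathbb E\,c_k(\|x\|)$.

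For $a\ge0$, the ratio $I_{a+1}(z)/I_a(z)$ is increasing in $z>0$ and lies between $z/(z+2a+2)$ and $1$ (Amos, 1974). Increasing functions of $\|x\|$ are positively correlated, and $\Pr(\|x\|\ge\sqrt d/2)\ge1/2$. Hence, for $k=O(d)$ and some constant $\kappa>0$,
$$\kappa(B/\sqrt d)\,c_k\le c_{k+1}\le c_k. \tag{7}$$

To check that this agrees with (2), let $y$ be a homogeneous harmonic polynomial of degree $k\ge1$. We have
$$\|x\|^{-k}=\frac1{\Gamma(k/2)}\int_0^\infty(w/2)^{k/2}e^{-w\|x\|^2/2}\,\frac{dw}w .$$
Completing the square and using the mean-value property gives
$$\mathbb E\big[y(x)e^{-w\|x\|^2/2}\big]=(1+w)^{-d/2-k}e^{-wB^2/(2+2w)}B^ky(\theta).$$
With $u=w/(1+w)$, these identities yield
$$c_k=\frac1{\Gamma(k/2)}\int_0^1(uB^2/2)^{k/2}e^{-uB^2/2}(1-u)^{(d+k)/2-1}\,\frac{du}u, \tag{8}$$
which is (2).

**Step 2: A small change of degree.** Since $n_k\ge(1+k/(d-3))^{d-3}$, we have $t=O(d)$. Choose an odd integer $r$ as follows.

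- If $d\ge\log^2K$, let $r$ be a large constant. Here $t=O(\log K)$, so the ratios in (6) are at least $d^{1/3}$ for $k\le t+r$.
- If $d<\log^2K$, let $r$ be a large multiple of $\log d$. The same ratios are bounded below by a constant greater than one.

In both cases $d^{O(r)}=d^{O(1)}K^{o(1)}$, and
$$n_{t+r}\ge Kd^{12},\qquad \sum_{i<t-r}n_i\le Kd^{-10}.$$
By (7), $c_k=d^{\pm O(r)}c_t$ whenever $k\ge0$ and $|k-t|\le2r+1$. We take $\Delta=d^{C'r}$ for a large constant $C'$.

**Step 3: The lower bound.** Put $k=\max\{t-r,0\}$ and $m=\sum_{i<k}n_i$. For $|f|\le1$, condition on $\|x\|$ and apply the triangle inequality. Since $c_i(\rho)$ decreases in $i$, the part of $Pf$ in degrees at least $k$ has $L^2$ norm at most $c_k$. Thus $\lambda_m(\Theta)\le c_k^2\le d^{O(r)}c_t^2$.

Also $\log(1+N^*)=O(d\log d)$ by (7). Theorem 4.1 now gives $\mathrm{gain}_D(\Theta)\to0$.

For Lemma D.2, take $A_\theta=\{x:\langle x,\theta\rangle>z_*\|x\|\}$, where $z_*^2=(1-\delta)B^2/(B^2+d)$ and $\delta>0$ is a small constant. Since $B,d\to\infty$, we have $P_\theta(A_\theta)\to1$. For $\delta$ small enough, the capacity assumption and (5) give $\pi\{\theta:x\in A_\theta\}\le K^{-1-\eta/4}$. This proves part 1.

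**Step 4: Geometry of the modes.** We choose a cutoff $z_0$ and call $\theta_j$ *near* $\theta$ if $z_j=\langle\theta,\theta_j\rangle$ satisfies $|z_j|>z_0$. We claim that, with probability tending to one, the modes are separated by a positive constant and
$$\sum_{j\text{ near }\theta}z_j^2\le1+\delta_0\quad\text{for every unit }\theta,\qquad \delta_0=6d^{-1/8}. \tag{9}$$

If $d\ge\log^2K$, take $z_0=d^{-1/16}$. By (5), all pairwise inner products of modes are at most $3d^{-1/4}$ in absolute value with probability tending to one. If $s$ modes are near $\theta$, Gershgorin's bound on their Gram matrix gives
$$sz_0^2\le\sum_{j\text{ near }\theta} z_j^2\le1+3sd^{-1/4}.$$
Hence $s\le2d^{1/8}$, and (9) follows.

If $d<\log^2K$, take a constant $z_0$ sufficiently close to one. Since $K^2\le e^{\gamma_0d}$, (5) shows that all pairwise inner products are below $2z_0^2-1$ in absolute value with probability tending to one. Then at most one mode is near any $\theta$.

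In both cases our choice of $r$ ensures $z_0^r\le d^{-12}$ and $(2\delta_0)^{r/2}\le d^{-5}$.

**Step 5: Encoder and scores.** Let $k\in\{t+r,t+r+1\}$ be even, and put $\ell=k+r$. Use
$$\Phi(x)=(\ell+1)^{-1/2}\bigoplus_{i\le\ell}\mathbf y_i(x/\|x\|),\qquad v_\theta=(\ell+1)^{-1/2}\bigoplus_{i\le\ell}c_i\mathbf y_i(\theta).$$
Let $F(z)=G_k(z)z^r$. The function $F(\langle\theta,\cdot\rangle)$ has degree at most $\ell$ and squared $L^2$ norm at most $1/n_k$. Expanding it in harmonics represents it as $\theta'\mapsto\langle u_\theta,v_{\theta'}\rangle$, where
$$\|u_\theta\|^2\le\frac{(\ell+1)n_\ell}{n_kc_\ell^2}\le\frac{d^{O(r)}}{c_t^2}.$$

Apply Lemma D.1 with $\zeta=d^{-12}$ and $\xi=d^{-5}$ at every point of a $d^{-4}$-net of size $e^{O(d\log d)}$. With probability tending to one, every score is within $\xi$ of $R_\theta=\sum_{j\text{ near }\theta}F(z_j)$. Accept the net points with score at least $1-3\xi$.

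**Step 6: Recovery.** Relabel so that $|z_1|$ is largest, and put $y=1-z_1^2$. If some mode is near $\theta$, (9) gives
$$|R_\theta-F(z_1)|\le(y+\delta_0)^{r/2}\le(2y)^{r/2}+\xi .$$
Markov's polynomial inequality gives $|F'|\le\ell^2=O(d^2)$ on $[-1,1]$.

Suppose $\theta$ is within $d^{-4}$ of a mode. Then $F(z_1)\ge1-\xi$ and $(y+\delta_0)^{r/2}\le\xi$. Thus $R_\theta\ge1-2\xi$, and $\theta$ is accepted.

Conversely, suppose $\theta$ is accepted. Then $1-4\xi\le R_\theta\le|z_1|^{r-2}(1+\delta_0)$, so $y=o(1)$. Since $|F(z_1)|\le1-y$, the displayed bound gives $1-4\xi\le1-y/2+\xi$. Hence $y\le10\xi$. The polynomial $F$ is odd, so $z_1<0$ would give $R_\theta=-1+o(1)$. Therefore $z_1>0$, and $\theta$ is within $\sqrt{20\xi}\le d^{-2}$ of a mode.

The accepted points thus form $K$ well-separated clusters. Choose one point from each and multiply by $B$. The error in each mean is at most $Bd^{-2}\le1/d$. Joint convexity of KL divergence proves part 2. □

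*Proof of Corollary 5.1.* By (6), $K\le n_t\le dK$.

In case (a), $t=O(\log K)=o(d)$ and $\log n_t=t\log(d/t)+O(t)$. Hence $t\sim\log K/\log(d/\log K)$. Inequality (7) gives $c_t\ge(\kappa B/\sqrt d)^t$. Applying $1-u\le e^{-u}$ in (2) gives $c_t\le(2B^2/d)^{t/2}$. Therefore $\log c_t^{-2}=t\log(d/B^2)+O(t)$. The claim follows because $1/\gamma_0\le d/B^2\le d/\log K$.

In case (b), Stirling's formula gives $t/d\to\tau$. Laplace's principle applied to (8) gives the stated limit. □

## F Proof of Theorem 4.4

**Step 1: The supremum is attained.** In this step and the next, allow any $0<R<\mathrm{Ent}(\pi_0)$. Let $\mu_1\ge\dots\ge\mu_q>0$ be the eigenvalues of $M=T_{a,\nu}T_{a,\nu}^\top$. Put $f=w\log\sum_k\mu_k^{1/w}$, extended continuously by $f=\log\mu_1$ at $w=0$. We maximize $wR-f$.

Since $\nu\le1$ and $W$ has independent rows, $M\succeq c\,\mathrm{diag}(e^a)$ for a constant $c>0$. Thus $\mu_k$ is at least $c$ times the $k$-th largest $e^{a(b)}$. Gibbs' inequality states that $f\ge w\,\mathrm{Ent}(s)+\sum_ks_k\log\mu_k$ for every probability vector $s$. Taking $s$ to be the corresponding permutation of $\pi_0$ gives
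$$f\ge w\,\mathrm{Ent}(\pi_0)+\log c .$$
Positivity of $W$ also gives
$$f\ge\log\mu_1\ge\max_ba(b)+\max_x\log(1/\nu(x))-O(1).$$
These bounds make the superlevel sets of $wR-f$ compact, so a maximizer exists.

By Perron's theorem, $\mu_1$ is simple. Hence $f=\log\mu_1+o(w)$ as $w\to0$, and the maximizer has $w>0$. Finally, $E$ is finite and convex on $(0,\mathrm{Ent}(\pi_0))$, so it is continuous there.

**Step 2: Stationarity.** At a maximizer, take a singular value decomposition $T=\sum_k\sqrt{\mu_k}\,l_kr_k^\top$, and put $s_k=\mu_k^{1/w}/\sum_i\mu_i^{1/w}$. Differentiation gives
$$\frac{\partial f}{\partial w}=\mathrm{Ent}(s),\qquad \frac{\partial f}{\partial a(b)}=\sum_ks_kl_k(b)^2,\qquad \frac{\partial f}{\partial\log\nu(x)}=-\sum_ks_kr_k(x)^2 .$$
The last two sums are probability vectors in $b$ and $x$. The Lagrange conditions therefore read
$$\mathrm{Ent}(s)=R,\qquad \sum_ks_kl_k(b)^2=\pi_0(b),\qquad \sum_ks_kr_k(x)^2=\nu(x). \tag{10}$$
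The value at this point is $E(R)=-\sum_ks_k\log\mu_k$.

**Step 3: The lower bound.** Every $\theta\in\Theta$ has $\sum_ia(\theta_i)=0$. For $|g|\le1$, it follows that
$$\sqrt{\pi_0^{\otimes d}(\theta)}\;Pg(\theta)=\big(T^{\otimes d}(\sqrt{\nu^{\otimes d}}\,g)\big)(\theta).$$
The vector $\sqrt{\nu^{\otimes d}}\,g$ has norm at most one, and the standard bound on type classes gives $\pi\le(d+1)^q\pi_0^{\otimes d}$. Removing the top $m$ singular directions yields
$$\lambda_m(\Theta)\le(d+1)^q\big((\mathrm{tr}\,M^{1/w})^d/m\big)^w .$$
For $m=\lfloor K/d^2\rfloor$, this is $e^{-dE(R)+O(\log d)}$. Theorem 4.1 gives $\mathrm{gain}_D(\Theta)\to0$.

Choose $R<R_1<I(\pi_0,W)$, and let $A_\theta=\{x:P_\theta(x)\ge e^{dR_1}(\pi_0W)^{\otimes d}(x)\}$. The law of large numbers gives $P_\theta(A_\theta)\to1$. Markov's inequality gives $\pi\{\theta:x\in A_\theta\}\le(d+1)^qe^{-dR_1}$. Lemma D.2 proves part 1.

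**Step 4: The encoder.** Choose $R'\in(R,\mathrm{Ent}(\pi_0))$ with $E(R')<E(R)+\delta/2$. From now on use (10) at rate $R'$. Define
$$\phi_k(x)=\sqrt{s_k/\nu(x)}\;r_k(x),\qquad \psi_k(b)=l_k(b)/\sqrt{\pi_0(b)}.$$
By (10), $\|\phi(x)\|=1$ and $\sum_ks_k\psi_k(b)^2=1$. The $\psi_k$ are orthonormal in $L^2(\pi_0)$.

The mean embedding $v_b$ of one token has coordinates $\sqrt{s_k\mu_k}\,e^{-a(b)/2}\psi_k(b)$. For $\mathbf k\in\{1,\dots,q\}^d$, write $s_{\mathbf k}$, $\mu_{\mathbf k}$ and $\psi_{\mathbf k}$ for the corresponding products. With $\Phi=\bigotimes_i\phi(x_i)$, every $\theta\in\Theta$ has
$$v_\theta(\mathbf k)=\sqrt{s_{\mathbf k}\mu_{\mathbf k}}\;\psi_{\mathbf k}(\theta).$$

**Step 5: Preliminary filters.** Let $\mathcal T$ consist of the indices for which
$$|\log s_{\mathbf k}+dR'|\le C\sqrt d,\qquad |\log\mu_{\mathbf k}+dE(R')|\le C\sqrt d .$$
For $\theta\in\Theta$, the weights $s_{\mathbf k}\psi_{\mathbf k}(\theta)^2$ form a product probability distribution whose average marginal is $s$. By Chebyshev's inequality, it gives $\mathcal T$ mass at least $1/2$ when $C$ is large. Therefore
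$$m:=\sum_{\mathbf k\in\mathcal T}\psi_{\mathbf k}(\theta)^2\ge e^{dR'-O(\sqrt d)}.$$
Permutation symmetry shows that $m$ does not depend on $\theta\in\Theta$.

Let $u^0_\theta(\mathbf k)=\psi_{\mathbf k}(\theta)/(m\sqrt{s_{\mathbf k}\mu_{\mathbf k}})$ on $\mathcal T$, and zero elsewhere. Then $\|u_\theta^0\|^2\le e^{dE(R')+O(\sqrt d)}$, and
$$F^0_\theta(\theta'):=\langle u^0_\theta,v_{\theta'}\rangle=\frac1m\sum_{\mathbf k\in\mathcal T}\psi_{\mathbf k}(\theta)\psi_{\mathbf k}(\theta').$$
We have $F^0_\theta(\theta)=1$, and $|F^0_\theta|\le1$ on $\Theta$ by Cauchy–Schwarz. Orthonormality gives $\mathbb E_\pi(F^0_\theta)^2\le(d+1)^q/m\le d^{-2}/K$ for large $d$.

**Step 6: Exact recovery.** The vectors $v_b$ form a basis of $\mathbb R^q$. Let $\Pi_b$ be the linear map with $\Pi_bv_{b'}=1\{b=b'\}v_{b'}$. Let $\mathcal A_\theta$ be the average over $i$ of $\Pi_{\theta_i}$ acting on tensor factor $i$. Then $\|\mathcal A_\theta\|=O(1)$ and $\mathcal A_\theta v_{\theta'}=z\,v_{\theta'}$, where $z$ is the fraction of positions at which $\theta$ and $\theta'$ agree.

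Let $\mathsf C_n$ be the Chebyshev polynomial of degree $n=\lceil3\sqrt d\log d\rceil$, and put
$$h(z)=\mathsf C_n\Big(\frac z{1-1/d}\Big)\Big/\mathsf C_n\Big(\frac1{1-1/d}\Big).$$
The denominator is at least $\frac12(1+\sqrt{2/d})^n\ge d^2$. Hence $h(1)=1$ and $|h|\le d^{-2}$ on $[0,1-1/d]$. The absolute values of the coefficients of $h$ sum to $e^{O(n)}$, so $\|h(\mathcal A_\theta)\|\le e^{o(d)}$.

Set $u_\theta=h(\mathcal A_\theta)^\top u^0_\theta$. Its response to $\theta'$ is $h(z)F^0_\theta(\theta')$, and $\|u_\theta\|^2\le e^{dE(R')+o(d)}$. Lemma D.1 applies with $U=\{\theta\}$, $\zeta=d^{-2}$ and $\xi=1/3$. Except with probability $4q^de^{-d^2/108}$, rounding the score of every $\theta$ gives its exact multiplicity among the $K$ modes. This proves part 2. □

**The Symmetric Channel.** For the example in Section 5, take $a=0$ and $\nu$ uniform. The eigenvalues of $M$ are $1$ and $\rho^2$, the latter with multiplicity $q-1$. For a suitable $w$, conditions (10) hold with $s=(1-\tau,\frac{\tau}{q-1},\dots,\frac{\tau}{q-1})$, and the value is $2\tau\log(1/\rho)$. This bounds $E(R)$ from below.

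Steps 4–6 use only (10), so they achieve the corresponding value at any slightly larger rate. Part 1 and continuity of $\tau$ in $R$ then give the reverse inequality.
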